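# Short Proofs of No's Two Theorems on Binary Single Deletion Codes of Bounded VT-Weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whether the Varshamov–Tenengolts (VT) code $VT_0(n)$ is always a largest binary single deletion code is an open problem. No (2019) proved two theorems on this question. The first says that optimality is equivalent to a family of inequalities for the codewords of bounded VT-weight. The second proves the inequality for VT-weight at most $n+1$. We give short, self-contained proofs of both theorems for every $n$, each in a stronger form. The first follows from a one-step recursion. The second follows by moving the last 1 of each codeword, which shows that the codewords of VT-weight at most $t$ are no more numerous than the partitions of $t$ into distinct parts. We do not reprove the computer-assisted bounds of the same paper, 173 for $n=11$ and 320 for $n=12$.

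**Keywords:** single deletion code; Varshamov–Tenengolts code; partitions into distinct parts; clique cover

## 1. Introduction

A deletion removes a symbol from a word and leaves no mark at its position. Even for a binary alphabet and a single deletion, the largest size $A(n)$ of a code of length $n$ that corrects this error is unknown in general.

The standard construction is due to Varshamov and Tenengolts [1], and Levenshtein [2] showed that it corrects one deletion. The conjecture that $A(n)=|VT_0(n)|$ is discussed in Sloane's survey [3]. Kulkarni and Kiyavash [4] derived upper bounds from a linear program with clique constraints. Using the same program, Chee, Vu and Vu [5] recently proved that $A(n)\le(1+n(17/20)^n)|VT_0(n)|$. For small lengths, No [6] obtained $A(11)\le173$ and $A(12)\le320$ with a mixed integer programming solver. Nakasho et al. [7] later obtained $A(11)=172$, also with a solver.

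Besides these computations, [6] contains two theorems that hold at every length. Its Theorem 1 reformulates the optimality of $VT_0(n)$ as a family of bounds on the number of codewords whose VT-weight is at most a given threshold. Its Theorem 2 proves the bound at the threshold $n+1$. We know of no other published proofs of these results.

In this paper, we simplify both proofs and keep the numbering of the theorems.

- **Theorem 1.** The original proof uses two exchange lemmas and two converse computations, divided by the parity of $n$. We keep No's exchange idea but apply it to one weight class at a time. A single recursion then gives both implications for both parities, in the form of an exact identity.
- **Theorem 2.** The original proof passes through words of length $n+1$. It uses the size and the VT-weights of an insertion ball, the equivalence of insertion and deletion correction, and estimates for a composition of two maps. We use a different injection, which needs only the definition of a code and gives a bound at every threshold.

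No result of [6] is used in our proofs. The simplification covers these two theorems only: we have not found a simpler proof of the numerical result $A(11)\le173$ ([6], Corollary 1).

Section 2 gives the definitions and one classical lemma. Section 3 proves the equivalence, Section 4 treats small thresholds, and Section 5 concludes.

### Notation

Throughout, $n\ge1$ and $T=n(n+1)/2$. A word $x=x_1\cdots x_n$ is an element of $\{0,1\}^n$, and juxtaposition denotes concatenation. We write $q(t)$ for the number of sets of positive integers with sum $t$, that is, the number of partitions of $t$ into distinct parts.

## 2. Preliminaries

### 2.1. Single Deletion Codes

Let $\mathcal B_D(x)$ be the set of words obtained by deleting one symbol from $x$.

**Definition 1.** *A set $\mathcal C\subset\{0,1\}^n$ is a single deletion code, or simply a code, if the sets $\mathcal B_D(x)$ with $x\in\mathcal C$ are pairwise disjoint. It is optimum if $|\mathcal C|=A(n)$.*

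Every subset of a code is a code.

### 2.2. Varshamov–Tenengolts Codes

The *VT-weight* of $x$ is $v(x)=\sum_{i=1}^n ix_i$, which lies between $0$ and $T$. For integers $t$ and $a$, put

$$S_{n,t}=\{x\in\{0,1\}^n:v(x)=t\},\qquad VT_a(n)=\bigcup_{t\equiv a\ (\mathrm{mod}\ n+1)}S_{n,t}.$$

The next lemma is the fact behind Levenshtein's decoder [2,3]. We include a proof for completeness.

**Lemma 1.** *If $x,x'\in\{0,1\}^n$ are distinct and $\mathcal B_D(x)\cap\mathcal B_D(x')\ne\emptyset$, then $1\le|v(x)-v(x')|\le n$.*

**Proof.** Let $y$ lie in the intersection. Starting from $y0$, carry the appended 0 to the front by adjacent swaps, change it to 1, and carry it back to the end. This walk visits every word obtained from $y$ by one insertion, including $x$ and $x'$. A step that changes the word either replaces $10$ by $01$ or turns the first symbol from 0 to 1, so it raises $v$ by one. The total rise is $v(y1)-v(y0)=n$. □

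In particular, every $VT_a(n)$ is a code.

## 3. The Equivalent Conjecture

### 3.1. Codes of Bounded VT-Weight

For an integer $t$, let $\alpha_n(t)$ be the largest size of a code of length $n$ whose words all have VT-weight at most $t$. Let

$$M_n(t)=\sum_{j\ge0}|S_{n,\,t-j(n+1)}|$$

be the number of words of VT-weight at most $t$ in $VT_t(n)$. Both quantities are zero for $t<0$. In this notation, No's conjecture at length $n$ reads as follows.

**Conjecture 1** ([6])**.** *Every code $\mathcal C\subset\{0,1\}^n$ has at most $M_n(t)$ words of VT-weight at most $t$, for the following thresholds:*

1. *$t=k(n+1)$ with $0\le k\le n/2$, if $n$ is even;*
2. *$t=k(n+1)+(n+1)/2$ with $0\le k\le(n-1)/2$, if $n$ is odd.*

Both lists have common difference $n+1$ and end at $T$. The conjecture therefore says that $\alpha_n(t)\le M_n(t)$ for all $t$ in

$$\mathcal T=\{t:0\le t\le T,\ t\equiv T\pmod{n+1}\}.$$

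### 3.2. Proof of the Equivalence

**Theorem 1.** *For every $n\ge1$,*

$$\max_{t\in\mathcal T}\bigl(\alpha_n(t)-M_n(t)\bigr)=A(n)-|VT_0(n)|.\tag{1}$$

*In particular, $VT_0(n)$ is optimum if and only if Conjecture 1 holds at length $n$.*

**Proof.** By Lemma 1, a code whose words have VT-weight at most $t-n-1$ remains a code when all of $S_{n,t}$ is added to it. Hence

$$\alpha_n(t)-\alpha_n(t-n-1)\ \ge\ |S_{n,t}|\ =\ M_n(t)-M_n(t-n-1).\tag{2}$$

So $\alpha_n-M_n$ is nondecreasing on $\mathcal T$, and its maximum is attained at $T$. There we have $\alpha_n(T)=A(n)$ and $M_n(T)=|VT_T(n)|=|VT_0(n)|$, because complementing every symbol replaces $v$ by $T-v$. This proves (1).

Conjecture 1 says that the left side of (1) is at most zero, and optimality says the same of the right side. □

**Remark 1.** Inequality (2) holds for every integer $t$. Iterating it downwards past $0$ and upwards past $T$ gives

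$$0\le\alpha_n(t)-M_n(t)\le A(n)-|VT_t(n)|.\tag{3}$$

The cases $t\equiv0$ and $t\equiv T\pmod{n+1}$ give Lemmas 3 and 4 of [6].

## 4. Small Thresholds

### 4.1. Moving the Last One

Enlarging the largest part is the familiar way to show that $q$ is nondecreasing. For words, it means moving the last 1 to the right. The point of the next proof is that this operation never merges two codewords.

**Theorem 2.** *For all $n\ge1$ and $t\ge1$, we have $\alpha_n(t)\le q(t)$. In particular, every code $\mathcal C\subset\{0,1\}^n$ satisfies*

$$|\{x\in\mathcal C:v(x)\le n+1\}|\le|S_{n,0}|+|S_{n,n+1}|.\tag{4}$$

**Proof.** Let $x$ be a codeword with $v(x)\le t$. Delete its last 1, or any symbol if $x$ is the zero word. Let $P(x)$ be the set of positions of the ones that remain. The deletion does not shift any of them. Distinct codewords give distinct shortened words, and hence distinct sets $P(x)$.

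Adjoin to $P(x)$ the number $m=t-\sum_{i\in P(x)}i$. If $x$ is nonzero, then $m$ is at least the position of the deleted 1. If $x$ is zero, then $m=t$. In both cases we obtain a set of positive integers with sum $t$, and removing its largest element gives back $P(x)$. This injection proves $\alpha_n(t)\le q(t)$.

Among the sets with sum $n+1$, only $\{n+1\}$ is not contained in $\{1,\dots,n\}$. Thus $q(n+1)=1+|S_{n,n+1}|$, and (4) follows from $|S_{n,0}|=1$. □

Inequality (4) is Theorem 2 of [6]. For $1\le t\le n$ we also have $q(t)=|S_{n,t}|=M_n(t)$, and the case $t=0$ is trivial. Together with (3), this gives the exact value

$$\alpha_n(t)=M_n(t)=q(t)\qquad(0\le t\le n+1).\tag{5}$$

For example, take $n=6$ and $t=7$, and write each word as the set of positions of its ones. The 18 words of VT-weight at most 7 fall into $q(7)=5$ classes, and a code has at most one word in each class.

| $P(x)$ | Words $x$ | Image |
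|---|---|---|
| $\emptyset$ | $\emptyset,\{1\},\dots,\{6\}$ | $\{7\}$ |
| $\{1\}$ | $\{1,2\},\dots,\{1,6\}$ | $\{1,6\}$ |
| $\{2\}$ | $\{2,3\},\{2,4\},\{2,5\}$ | $\{2,5\}$ |
| $\{3\}$ | $\{3,4\}$ | $\{3,4\}$ |
| $\{1,2\}$ | $\{1,2,3\},\{1,2,4\}$ | $\{1,2,4\}$ |

**Remark 2.** The words in one class share a shortened word, so each class lies within one clique constraint of [4]. Hence the linear programming relaxation of $\alpha_n(t)$ is already exact for $t\le n+1$.

### 4.2. Thresholds Linear in the Length

This subsection is not needed for the two theorems. It shows that the same injection gives the conjectured inequality asymptotically for every fixed $k$. We use the estimate of Hardy and Ramanujan [8] in the weak form

$$\ln q(m)=\pi\sqrt{m/3}+o(\sqrt m)\qquad(m\to\infty).\tag{6}$$

**Corollary 1.** *Fix $K\ge1$. For all sufficiently large $n$ and all $0\le t\le K(n+1)$,*

$$M_n(t)\le\alpha_n(t)\le\left(1+e^{-\frac12\sqrt{n/K}}\right)M_n(t).$$

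**Proof.** The lower bound is in (3), and by (5) we may assume $t>n+1$. Put $s=\frac12\sqrt{n/K}$.

A set with sum $t$ is determined by what remains after its largest element is removed. If that element exceeds $n$, the remainder has sum at most $t-n-1$. Therefore

$$q(t)-|S_{n,t}|\le\sum_{j=0}^{t-n-1}q(j).$$

The sum has at most $K(n+1)$ terms, and each index satisfies $\sqrt t-\sqrt j\ge(n+1)/(2\sqrt t)\ge s$. The error in (6) is $o(s)$ uniformly for $0\le m\le K(n+1)$. Since $\pi/\sqrt3>1$, for large $n$ we get

$$1-\frac{|S_{n,t}|}{q(t)}\le K(n+1)\,e^{-(\pi/\sqrt3-o(1))s}\le\tfrac12e^{-s}.$$

By Theorem 2, $\alpha_n(t)\le q(t)\le(1+e^{-s})|S_{n,t}|\le(1+e^{-s})M_n(t)$. □

## 5. Conclusions

We proved No's equivalence from the recursion (2), and his bound at the threshold $n+1$ from an injection into partitions with distinct parts. The first argument also identifies the largest excess in Conjecture 1 with $A(n)-|VT_0(n)|$. The second is exact up to the threshold $n+1$, and asymptotically exact up to any fixed multiple of it.

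These arguments do not prove Conjecture 1 or the bound $A(11)\le173$. The Lovász number reported in [6] for $n=11$ is 174.73, and the Lovász number is at most the size of any clique cover [9]. A proof of that bound without a solver would therefore need more than a clique cover of the kind used in Section 4.
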